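# Critical moments for truncated regularization operators in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the tails of the error of kernel regression estimators obtained from a regularization method by truncation and validation. The outputs are bounded, the source exponent is $r<1/2$, and the effective dimension has exponent $s$. Suppose that $2r+s<1$ and that the training set consists of $m$ labelled examples only. Then, for suitable grids and validation sets, the error divided by $m^{-r/(2r+s)}$ has bounded moments of every order below
$$\frac{2(2r+s)}{s(1-2r)}.$$
In the worst case over the prior, this order is exact for every Sobolev space $H^\nu[0,1]$ of integer order $\nu\ge2$, with $s=1/(2\nu)$. The lower bound holds for every method of qualification at least $r$, even with an oracle choice of the parameter. For any number of unlabelled examples and any small failure probability, we also determine the worst-case error over kernels and measures within a factor of order $\sqrt{\log m}$. When the sample sizes are polynomially related, this gives the critical moment exactly.

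## 1. Introduction

Caponnetto and Yao [3] truncate the output of a regularization method and select its parameter by validation. They prove an error bound of order $\log(m/\delta)\,m^{-r/(2r+s)}$ with confidence $1-\delta$. For $r<1/2$, where the regression function may lie outside the hypothesis space, their result needs $r+s\ge1/2$ and a total of $\tilde m\ge m^{2/(2r+s)}$ labelled and unlabelled examples.

For conjugate gradient, Blanchard and Krämer [2] reduced the second requirement to $\tilde m\ge m^{(1+s)/(2r+s)}$; see also [5] for distributed learning. Without unlabelled data, the known high-probability bounds for regularization methods are of order $m^{-r}$, up to logarithms, when $2r+s<1$ [9]. They improve under additional embedding assumptions [13, 6].

One may hope that truncation and validation make the unlabelled data unnecessary. A truncated function cannot be large where data are scarce, and validation can reject a parameter that happens to fit badly. We show that these devices restore the rate $m^{-r/(2r+s)}$ at fixed confidence, but leave a power-law tail, whose exponent we find. The tail is caused by a single rare input, even one with a noiseless label, which makes the regression function rough relative to the sample. The resulting error is small in amplitude and falls on frequent inputs, so truncation does not remove it.

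The closest negative result we know is that of Mourtada, Vaškevičius and Zhivotovskiy [10]. They show that truncated linear least squares, which behaves well in expectation (see also [7]), can fail with constant probability. Their criterion is the excess risk over the best linear function in finite dimension, which can be negative. Here we measure the distance to the regression function, and one sample must defeat all regularization parameters at once. Rare atoms are a familiar device in lower bounds [4, 12].

Section 2 contains the lower bounds: Theorem 1 for Sobolev spaces, and Theorem 2 for a kernel that is nearly worst at all sample sizes and confidence levels. Section 3 contains the upper bound, Theorem 3. Its corollaries give the critical moments and show how far the hypotheses of [3] can be relaxed. The theorems are proved in Sections 4 and 5.

## 2. Arbitrary choice of the regularization parameter

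We use the framework of [3], normalized so that $M=\kappa=1$. Thus $\rho$ is a probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The kernel $K$ is measurable, has a separable RKHS $\mathcal H$, and satisfies $\sup_xK(x,x)=1$.

The training set $\tilde{\mathbf z}$ consists of $\tilde m\ge m$ independent inputs $x_i$, of which $m$ carry labels $y_i$. Put $\tilde y_i=(\tilde m/m)y_i$ for labelled inputs and $\tilde y_i=0$ for the others. For $\lambda\in(0,1]$ the estimator is
$$f_{\tilde{\mathbf z},\lambda}=G_\lambda(T_{\tilde{\mathbf x}})\,g_{\mathbf z},\qquad T_{\tilde{\mathbf x}}=\frac1{\tilde m}\sum_iK_{x_i}\otimes K_{x_i},\qquad g_{\mathbf z}=\frac1{\tilde m}\sum_i\tilde y_iK_{x_i}.\tag{1}$$
The supervised case is $\tilde m=m$.

Throughout, $0<r<1/2$ and $0<s\le1$. About the method we assume only that, for some $A,B\ge1$ and all $\sigma\in[0,1]$,
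$$|G_\lambda(\sigma)|\le\frac A{\sigma+\lambda},\qquad|1-\sigma G_\lambda(\sigma)|\le B\Big(\frac\lambda{\sigma\vee\lambda}\Big)^r.\tag{2}$$
These are the conditions $A,B_r<\infty$ of [3]. They hold for regularized least squares, truncated SVD and Landweber iteration.

Let $L_K$ be the integral operator of $K$ on $L^2(\rho_X)$, let $T$ be the same operator on $\mathcal H$, and let $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$. Given $R>0$ and $D\ge1$, the prior $\mathcal P$ is the set of measures with
$$f_\rho\in\operatorname{Im}L_K^r,\qquad\|L_K^{-r}f_\rho\|_\rho\le R,\qquad\mathcal N(\lambda)\le D^2\lambda^{-s}\quad(0<\lambda\le1).\tag{3}$$
We write $T_1$ for truncation to $[-1,1]$, and set
$$\operatorname{err}(\lambda)=\|T_1f_{\tilde{\mathbf z},\lambda}-f_\rho\|_\rho,\qquad\epsilon_m=m^{-\frac r{2r+s}},\qquad p_{\rm b}=\frac{2(2r+s)}{s(1-2r)},\qquad p_{\rm v}=\frac{2r+s}r.$$
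The subscripts stand for bias and variance. Positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $r,s,A,B,R,D$, and never on sample sizes, confidence levels or $\rho$.

In the first theorem, $H^\nu[0,1]$ carries the multiple of the norm $(\|f\|_2^2+\|f^{(\nu)}\|_2^2)^{1/2}$ for which $\sup_xK(x,x)=1$.

**Theorem 1.** *Let $\mathcal H=H^\nu[0,1]$ for an integer $\nu\ge2$, let $s=1/(2\nu)$, and let $D$ exceed a constant depending on $\nu$. Put $q=1/r+4\nu(\nu-1)p_{\rm v}$. There is $c>0$ such that, whenever $z\ge1$ and*
$$\tilde m\,z^q\le c\,m^{1/(2r+s)},\tag{4}$$
*some $\rho\in\mathcal P$ with $\|T\|\ge c$ has the following property. With probability at least $c\,z^{-p_{\rm b}}$,*
$$\operatorname{err}(\lambda)\ge c\,z\,\epsilon_m\qquad\text{for all }\lambda\in(0,1].$$

To describe all sample sizes and confidence levels, define
$$\begin{aligned}
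E_{\rm b}(\delta,\ell)&=\epsilon_m\delta^{-1/p_{\rm b}}\ \wedge\ \Big(\frac\ell{\tilde m}\Big)^r,\\
E_{\rm v}(\delta,\ell)&=\epsilon_m\delta^{-1/p_{\rm v}}\ \wedge\ \Big(\frac\ell m\Big)^{\frac{2r}{2r+1}}\ \wedge\ \frac{\sqrt{\ell\tilde m}}m,\\
E(\delta,\ell)&=\epsilon_m\vee E_{\rm b}(\delta,\ell)\vee E_{\rm v}(\delta,\ell).
\end{aligned}\tag{5}$$
Unlabelled examples decrease $E_{\rm b}$ and increase $E_{\rm v}$.

**Theorem 2.** *There are constants $c,m_0$ and a kernel on a countable set, whose RKHS contains all finitely supported functions, with the following property. For all $\tilde m\ge m\ge m_0$ and $0<\delta\le c$ there is $\rho\in\mathcal P$ with $\|T\|\ge c$ such that, with probability at least $\delta$,*
$$\operatorname{err}(\lambda)\ge c\left(1\wedge E\Big(\delta,\ 1+\frac{\log(1/\delta)}{\log m}\Big)\right)\qquad\text{for all }\lambda\in(0,1].$$

In both theorems $\mathcal H$ is dense in every $L^2(\rho_X)$. The measure depends on the sample sizes and on the confidence level, as is usual for bounds that are uniform over a prior. The theorems cover every rule for choosing $\lambda$ in (1). They make no claim about other learning algorithms.

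## 3. Adaptation

Fix $Q>1$, and let $\Lambda_m=\{1,Q^{-1},\dots,Q^{1-|\Lambda_m|}\}$ satisfy
$$\min\Lambda_m\le m^{-1/s},\qquad|\Lambda_m|\le m.\tag{6}$$
The choice $|\Lambda_m|=\lceil\log^2m\rceil$ works for every $s$ once $m$ is large. As in [3], $f_{\mathbf z^{\rm tot}}$ is the function among the $T_1f_{\tilde{\mathbf z},\lambda}$, $\lambda\in\Lambda_m$, with least squared error on an independent validation set of $m^{\rm v}$ labelled examples.

**Theorem 3.** *Assume (6). For every kernel, every $\rho\in\mathcal P$, all $\tilde m\ge m\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho\le C\,E\Big(\delta,\log\frac e\delta\Big)+C\sqrt{\frac{\log(2|\Lambda_m|/\delta)}{m^{\rm v}}}.$$
*If $m^{\rm v}\ge m$, the last term can be omitted.*

The error never exceeds $2$. The values of $\ell$ in Theorems 2 and 3 differ by at most a factor $\log m$, and $\ell$ enters (5) with exponents at most $1/2$. So for $m^{\rm v}\ge m$ the two theorems agree within a factor $C\sqrt{\log m}$. We do not close this gap for all $\delta$, but it is absent in the power-law range, which determines the moments.

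Let $\tilde m=\lceil m^{1+\eta}\rceil$ with $\eta\ge0$ fixed, and consider the conditions
$$\text{(B)}\quad1+\eta<\frac1{2r+s},\qquad\qquad\text{(V)}\quad r+s<\frac12\ \text{ and }\ \eta>\frac s{2r+s}.$$
Define $p^*$ to be $p_{\rm b}$ if only (B) holds, $p_{\rm v}$ if only (V) holds, $p_{\rm b}\wedge p_{\rm v}$ if both hold, and $\infty$ if neither holds.

**Corollary 1.** *Assume (6), $\tilde m=\lceil m^{1+\eta}\rceil$ and $m^{\rm v}\ge m/\log m$. Put $\Delta_m=\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho/\epsilon_m$.*

*i) We have $p^*=\infty$ if and only if $r+s\ge1/2$ and $1+\eta\ge1/(2r+s)$. In this case, for every kernel and every $\rho\in\mathcal P$, $\Delta_m\le C\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$.*

*ii) If $p^*<\infty$, then $\sup_{\mathcal P}\mathbb P[\Delta_m\ge z]\le Cz^{-p^*}$ for every kernel and all $z\ge1$. For the kernel of Theorem 2 and all large $m$,*
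$$\sup_{\mathcal P}\mathbb P[\Delta_m\ge z]\ge c\,z^{-p^*}\qquad(1\le z\le m^c).$$
*For this kernel, $\sup_{\mathcal P}\mathbb E\Delta_m^p$ is bounded if $p<p^*$ and grows at least like a power of $m$ if $p>p^*$.*

*Proof.* If (B) fails and $r+s<1/2$, then $\eta\ge(1-2r-s)/(2r+s)>s/(2r+s)$, so (V) holds. This gives the equivalence in i).

Let $\ell=\log(e/\delta)$. The validation term in Theorem 3 is at most $C\sqrt{\ell/m}\,\log m\le C\sqrt\ell\,\epsilon_m$. If (B) fails, then $\tilde m^{-r}\le\epsilon_m$, so $E_{\rm b}\le\sqrt\ell\,\epsilon_m$. If (V) fails, then $m^{-2r/(2r+1)}\wedge(\sqrt{\tilde m}/m)\le C\epsilon_m$, so $E_{\rm v}\le C\sqrt\ell\,\epsilon_m$. Hence $\Delta_m\le C(\sqrt\ell\vee\delta^{-1/p^*})$ with probability at least $1-\delta$. All the upper bounds follow.

If (B) holds, $\tilde m^{-r}/\epsilon_m$ grows like a power of $m$. Then $E_{\rm b}(\delta,\ell)=\epsilon_m\delta^{-1/p_{\rm b}}$ for large $m$, all $\ell\ge1$ and $\delta\ge m^{-c}$. The corresponding statement holds for $E_{\rm v}$ under (V). Theorem 2, with $\delta$ a small multiple of $z^{-p^*}$, gives the lower tail bound. Taking $z=m^c$ gives the growth of the moments. □

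For $r<1/2$, the bound $C\log(m/\delta)\epsilon_m$ of [3, Corollary 2] therefore holds with $m^{1/(2r+s)}$ examples in place of $m^{2/(2r+s)}$, on grids satisfying (6). Outside case i) it fails, with any power of the logarithm, at a polynomially small $\delta$. Since $\|T\|\ge c$, the counterexamples satisfy the sample size condition (18) of [3] for large $m$.

In the supervised case no special kernel is needed.

**Corollary 2.** *Let $\mathcal H$, $s$ and $D$ be as in Theorem 1. Assume (6), $\tilde m=m$, $m^{\rm v}\ge m/\log m$ and $2r+s<1$. For all large $m$ and $1\le z\le m^c$,*
$$c\,z^{-p_{\rm b}}\le\sup_{\mathcal P}\mathbb P[\Delta_m\ge z]\le C\,z^{-p_{\rm b}},\qquad p_{\rm b}=\frac{2(4\nu r+1)}{1-2r}.$$
*In particular $\sup_{\mathcal P}\mathbb E\Delta_m^p$ is bounded for $p<p_{\rm b}$ and tends to infinity for $p>p_{\rm b}$.*

*Proof.* For $\eta=0$, (B) holds and (V) fails, so Corollary 1 gives the upper bound. Since $1/(2r+s)>1$, condition (4) holds for $z$ up to a power of $m$. Theorem 1, applied to a constant multiple of $z$, gives the lower bound. □

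For example, in $H^2[0,1]$ with $r=1/4$, truncated and validated regularized least squares converges at the rate $m^{-1/3}$ in every moment of order below $12$. No choice of the parameter gives this rate, uniformly over the prior, in a moment of order above $12$.

## 4. Proofs of Theorems 1 and 2

**4.1.** From now on $n=\tilde m$. To an error level $u\in[\epsilon_m,1]$ we attach the quantities
$$\mu=u^{1/r},\qquad V=mu^2,\qquad t=V\mu^s=(u/\epsilon_m)^{p_{\rm v}},\qquad\theta=(u/\epsilon_m)^{-p_{\rm b}}.\tag{7}$$
They satisfy
$$1\le t\le V\le m,\qquad\sqrt\mu\le u,\qquad V^{-1/s}=\mu t^{-1/s},\qquad u^2\theta^{1-2r}V^{2r/s}=1.\tag{8}$$

Give $\mathbb R^n$ the inner product $\langle v,w\rangle_n=n^{-1}\sum v_iw_i$, and write $|\cdot|$ for the usual Euclidean norm. Let $S:\mathcal H\to\mathbb R^n$ be evaluation at the inputs, and let $\hat L=SS^*$, the matrix with entries $K(x_i,x_j)/n$. Inside $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, a function stands for its vector of values. Since $T_{\tilde{\mathbf x}}=S^*S$ and $g_{\mathbf z}=S^*\tilde y$,
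$$f_{\tilde{\mathbf z},\lambda}=S^*G_\lambda(\hat L)\tilde y.\tag{9}$$

**Proposition 1.** *Let $\bar y_i$ be the average of the $\tilde y_j$ with $x_j=x_i$. For $\phi\in\mathcal H$ and $f=f_{\tilde{\mathbf z},\lambda}$,*
$$\|L_K^{-r}\phi\|_\rho\le\|\phi\|_\rho^{1-2r}\|\phi\|_{\mathcal H}^{2r},\tag{10}$$
$$\|f\|_n\vee\sqrt\lambda\,\|f\|_{\mathcal H}\le A\|\bar y\|_n,\tag{11}$$
$$|\langle\bar y-f,\phi\rangle_n|\le B\lambda^r\|\phi\|_n^{1-2r}\|\phi\|_{\mathcal H}^{2r}\|\bar y\|_n.\tag{12}$$

*Proof.* Inequality (10) follows from $\|L_K^{-1/2}\phi\|_\rho\le\|\phi\|_{\mathcal H}$ and Hölder's inequality in an eigenbasis. Since $S^*\bar y=S^*\tilde y$, we may replace $\tilde y$ by $\bar y$ in (9), and (11) follows from (2). Finally, the left side of (12) is
$$|\langle\bar y,(I-\hat LG_\lambda(\hat L))S\phi\rangle_n|\le B\lambda^r\|\bar y\|_n\|\hat L^{-r}S\phi\|_n,$$
and the argument for (10) applies to $\hat L$ as well. □

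We shall use the Paley–Zygmund inequality: $\mathbb P[Z\ge a\mathbb EZ]\ge(1-a)^2(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ and $0<a<1$.

**Proof of Theorem 1.** Put $u=z\epsilon_m$. We shall fix a large constant $\Gamma\ge(2\nu)^{\nu-1}$ and then a small constant $b\le1/4$. Define $d$ and $h$ by
$$d^{2\nu-1}=nV^{-2\nu},\qquad(d/h)^{\nu-1}=\Gamma\sqrt n.\tag{13}$$
Then $d\ge2\nu h$. By (7),
$$(d\,t^{2\nu})^{2\nu-1}=n\mu\,t^{4\nu(\nu-1)}=n\,z^qm^{-1/(2r+s)}.$$
So (4), with $c\le b^{2\nu-1}$, gives
$$d\,t^{2\nu}\le b,\qquad u\le b^r.\tag{14}$$
In particular we may assume that $u$ is small and that $m\ge u^{-2}$ is large.

*Step 1: The measure.* Let $N=\lfloor V\rfloor$. Define $\rho_0$ by two groups of atoms.

- The *cluster* consists of the points $ih$, $0\le i<\nu$. Each has mass $1/(2\nu)$ and the deterministic label $u\,i^{\nu-1}$.
- The *noise points* are $\frac12+\frac j{2N}$, $1\le j\le N$. Each has mass $1/(2N)$ and a label uniform on $\{-1,1\}$.

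Let $\pi=b\theta/n$. The measure $\rho$ is $(1-\pi)\rho_0$ plus an atom of mass $\pi$ at the input $d$ with label $0$.

*Step 2: Membership in the prior.* Fix a smooth $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. On the support of $\rho_X$ we have $f_\rho=f_1-f_2$, where
$$f_1(x)=u\,(x/h)^{\nu-1}\chi(x),\qquad f_2(x)=u\,\Gamma\sqrt n\ \psi\big((x-d)/d\big).$$
By (13) and (14), $h^{-2(\nu-1)}=\Gamma^2dV^{2\nu}\le\Gamma^2b/\mu$. Hence, with $C$ depending only on $\nu$,
$$\|f_1\|_\rho^2\le C\Gamma^2u^2,\quad\|f_1\|_{\mathcal H}^2\le C\Gamma^2u^2b/\mu,\quad\|f_2\|_\rho^2=\Gamma^2u^2b\theta,\quad\|f_2\|_{\mathcal H}^2\le C\Gamma^2u^2V^{2\nu}.$$
Now (10) and (8) give $\|L_K^{-r}f_\rho\|_\rho\le C\Gamma(b^r+b^{1/2-r})$. This is at most $R$ for small $b$.

For $1\le J\le N$, split $[1/2,1]$ into $J$ equal intervals. Each has mass at most $1/J$. Consider the functions that vanish on the cluster and at $d$, and whose derivatives of orders $0,\dots,\nu-1$ vanish at the left endpoint of every interval. They form a subspace of codimension at most $\nu J+\nu+1$, on which Taylor's formula gives $\|f\|_\rho^2\le J^{-2\nu}\|f^{(\nu)}\|_2^2$.

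Since $T$ has rank at most $N+\nu+1$, the min-max principle bounds its $j$-th eigenvalue by $Cj^{-2\nu}$ for every $j$. Thus $\mathcal N(\lambda)\le C\lambda^{-s}$ with $C$ depending only on $\nu$. Testing on the constant function gives $\|T\|\ge c$.

*Step 3: The event.* With probability $n\pi(1-\pi)^{n-1}\ge b\theta/2$, exactly one input equals $d$. Condition on this and on its index. The other examples are independent draws from $\rho_0$, and $m'\in\{m-1,m\}$ of them are labelled.

For an atom $x$ of $\rho_0$, let $n_x$ be the number of inputs at $x$, let $m_x$ be the number of labelled ones, and let $Y_x$ be the sum of their labels. Then
$$\|\bar y\|_n^2=\frac n{m^2}\sum_{x:\,n_x>0}\frac{Y_x^2}{n_x},\qquad\mathbb E[m_x\mid n_x]=\frac{m'n_x}{n-1}\le\frac{2mn_x}n.$$
At a noise point, the mean of $Y_x^2$ given the inputs is $m_x$. On the cluster, $Y_x^2\le Cu^2m\,m_x$. Therefore $\mathbb E\|\bar y\|_n^2\le Cu^2$. Outside an event of probability $1/128$ we get
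$$\|\bar y\|_n\le C_1u,\tag{15}$$
where $C_1$ depends only on $\nu$.

Call a noise point *good* if $|Y_x|/m\ge u/(4N)$ and $n_x/n\le16/N$. We have $\mathbb EY_x^2=m'/(2N)\ge1$ and $\mathbb EY_x^4\le4(\mathbb EY_x^2)^2$. By Paley–Zygmund with $a=1/2$, the first requirement holds with probability at least $1/16$. By Markov's inequality, the second fails with probability at most $1/32$. The expected fraction of good points is thus at least $1/32$, so with probability at least $1/64$ there are at least $N/64$ of them.

Altogether, with probability at least $b\theta/256$, the input $d$ is present, (15) holds, and at least $N/64$ points are good. Fix such a sample and write $f=f_{\tilde{\mathbf z},\lambda}$.

*Step 4: Small parameters.* Suppose that $|f|\le u/128$ on a set $F$ of at least $N/128$ good points. Let
$$\phi=\sum_{x\in F}\operatorname{sign}(Y_x)\,\psi\big(2N(\cdot-x)\big).$$
Then $\|\phi\|_n\le1$ and $\|\phi\|_{\mathcal H}\le CN^\nu$. By (12) and (15),
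$$\frac u{1024}\le\langle\bar y-f,\phi\rangle_n\le C(\lambda V^{2\nu})^ru.$$
This is impossible for $\lambda\le c_1V^{-2\nu}$, where $c_1$ is a small constant independent of $\Gamma$ and $b$. For these $\lambda$, we have $|T_1f|\ge u/128$ on at least $N/128$ noise points. There $f_\rho=0$, so $\operatorname{err}(\lambda)\ge cu$.

*Step 5: Large parameters.* For $g\in\mathcal H$, consider the rescaled divided difference
$$\mathcal Dg=d\,h^{\nu-1}\,g[0,h,\dots,(\nu-1)h,d]=\sum_{i<\nu}w_i\,g(ih)+w\,g(d).$$
The explicit formula for divided differences and $d\ge2\nu h$ give
$$|w_i|\le2,\qquad\frac1{\Gamma\sqrt n}\le w\le\frac{2^\nu}{\Gamma\sqrt n}.$$
By the recursion and the mean value theorem for divided differences, there are $\xi,\xi'\in[0,d]$ such that
$$\mathcal Dg=\frac{h^{\nu-1}}{(\nu-1)!}\big(g^{(\nu-1)}(\xi)-g^{(\nu-1)}(\xi')\big).$$
Hence $|\mathcal Dg|\le Ch^{\nu-1}\sqrt d\,\|g\|_{\mathcal H}=CV^{-\nu}\|g\|_{\mathcal H}/\Gamma$.

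Because $d$ is in the sample, $|f(d)|\le\sqrt n\|f\|_n$. For $\lambda\ge c_1V^{-2\nu}$, (11) and (15) now give
$$\Big|\sum_iw_if(ih)\Big|\le\frac C\Gamma\big(\|f\|_n+V^{-\nu}\|f\|_{\mathcal H}\big)\le\frac{Cu}\Gamma\le\frac u2,$$
where the last inequality fixes $\Gamma$. On the other hand, $\mathcal D$ annihilates $x^{\nu-1}$, so
$$\Big|\sum_iw_if_\rho(ih)\Big|=w\,u\,\Gamma\sqrt n\ge u.$$
Thus $|f-f_\rho|\ge u/(4\nu)$ at some point of the cluster. For small $u$ we have $|f_\rho|\le1/2$, so the same inequality holds for $T_1f$. That point has mass at least $1/(4\nu)$, and again $\operatorname{err}(\lambda)\ge cu$. Since $\theta=z^{-p_{\rm b}}$, the proof is complete. □

**4.2.** For Theorem 2 we need one standard result [15, Theorem 4.6.1].

**Proposition 2.** *Let an $n'\times N$ matrix have independent uniform entries in $\{-1,1\}$. With probability at least $1-2e^{-w^2}$, all its singular values lie within $C(\sqrt N+w)$ of $\sqrt{n'}$, where $C$ is absolute.*

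**Proof of Theorem 2.** Put $\ell=1+\log(1/\delta)/\log m$. Changing $\delta$ by a constant factor changes $E(\delta,\ell)$ by at most a constant factor. It therefore suffices to treat $\delta\in\{2^{-j}:j\ge1\}$ and to obtain probability $c\delta$.

For each triple $(m,n,\delta)$ we build a measure and a strictly positive definite kernel, bounded by $1$, on a finite set. The required kernel is the direct sum of these countably many kernels and one further point with $K(x,x)=1$.

We fix, in this order, a large $\Gamma\ge2$, small constants $a$, $b$ and $u_0$, and a large $m_0$. Let $u=u_0\wedge E(\delta,\ell)$, so that $u\ge\epsilon_m$. By (5) we may place ourselves in one of three cases:

- **Case 0:** $u=\epsilon_m$.
- **Case b:** $\theta\ge\delta$ and $n\mu\le\ell$.
- **Case v:** $1/t\ge\delta$ and $mu\sqrt\mu\vee(mV/n)\le\ell$.

*Step 1: The construction.* In Cases 0 and b, put $N=\lfloor V\rfloor$ and $\tau=aV^{-1/s}$. In Case b also put
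$$k=\lceil n\mu/\Gamma\rceil,\qquad\pi=\theta k/n.$$
In Case v put
$$\tau=a\mu,\qquad k=\Big\lceil\frac{mu\sqrt\mu\vee(mV/n)}\Gamma\Big\rceil,\qquad\pi=\frac{k^2}{mV},$$
and let $N=\lfloor\mu^{-s}\rfloor$ if $k=1$ and $N=1$ otherwise. In Case v these choices give
$$k\le V,\qquad mN\pi\le k,\qquad\pi\ge\mu/\Gamma^2,\qquad n\pi\ge k/\Gamma.\tag{16}$$
In all cases $N\le V$, $N\tau^s\le a^s$ and $\tau\le a\mu$. Moreover $\tau=a\mu$ in Cases 0 and v. Set
$$c_1=(2B)^{-1/r}/16,\qquad\lambda_0=c_1\tau,\qquad\mu'=c_1a\mu/(2A).$$

We define *sites*, each with a feature vector $\Phi$ in the Euclidean space with orthonormal basis $e_1,\dots,e_N,e',e'',e'''$. The common sites have the following law $\rho_0$.

| Site | Mass | Feature | Label |
|---|---|---|---|
| cube site $\omega\in\{-1,1\}^N$ | $2^{-N-1}$ | $\sqrt\tau\,\omega$ | uniform sign in Cases 0 and b; $0$ in Case v |
| signal site | $1/4$ | $\sqrt{\mu'}\,e'$ | $bu$ |
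| idle site | $1/4$ | $\sqrt a\,e'''$ | $0$ |

The rare sites depend on the case.

- In Case 0 there are none.
- In Case b there is one. It has mass $\pi$, label $0$ and feature $\alpha e'+\beta e''$, where $\alpha^2=4An\mu'/k$ and $\beta^2=n\lambda_0/k$.
- In Case v there are $N$. The $j$-th has mass $\pi$, a uniform sign as label, and feature $\sqrt{\tau/\pi}\,e_j$.

For small $u_0$ and large $m_0$, the rare sites have total mass at most $1/4$, and $k\le n/4$. The remaining mass is distributed proportionally to $\rho_0$.

Finally, split every site into $n^2$ equally likely points with the same feature and label distribution. For a small $\varepsilon\in(0,\tau]$, define
$$K(x,x')=\langle\Phi(x),\Phi(x')\rangle+\varepsilon\mathbf 1_{x=x'}.$$

*Step 2: Membership in the prior.* Every feature has squared norm at most $C\Gamma^2a$, so $K(x,x)\le1$ for small $a$. The operator $\mathbb E[\Phi\otimes\Phi]$ has $N$ eigenvalues at most $2\tau$ and three others at most $C\Gamma^2a$. For small $a$, the sum of their $s$-th powers is at most $1/2$. By continuity, $\operatorname{Tr}L_K^s\le1$ for small $\varepsilon$. Since $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^s$, this gives $\mathcal N(\lambda)\le\lambda^{-s}$. The idle site gives $\|T\|\ge a/8$.

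A function $\langle w,\Phi(\cdot)\rangle$ has $\mathcal H$-norm at most $|w|$. Let $f_1$ be the function with $w=bu\,e'/\sqrt{\mu'}$. In Cases 0 and v, $f_\rho=f_1$. In Case b, $f_\rho=f_1-f_2$, where $f_2$ has $w=bu\,\alpha e''/(\beta\sqrt{\mu'})$. We have
$$\|f_1\|_\rho^2\le(1+4A)b^2u^2,\quad\|f_1\|_{\mathcal H}^2\le\frac{b^2u^2}{\mu'},\quad\|f_2\|_\rho^2=4A\theta b^2u^2,\quad\|f_2\|_{\mathcal H}^2\le\frac{4Ab^2u^2}{\lambda_0}.$$
By (10) and (8), $\|L_K^{-r}f_\rho\|_\rho\le Cb\le R$ for small $b$.

*Step 3: The rare examples.* In Case 0 we require nothing.

In Case b we require that exactly $k$ inputs be rare and that at most $m/2$ of them be labelled. Given the first requirement, the second has probability at least $1/2$ by Markov's inequality. The event has probability at least
$$\tfrac12\tbinom nk\pi^k(1-\pi)^n\ge\tfrac12(\theta/e^2)^k.$$

In Case v we require that exactly $k$ labelled inputs be rare, all at one site and all with label $1$. We also require at most $4n\pi$ unlabelled inputs at that site, and at most $4nN\pi$ rare unlabelled inputs in total. By Markov's inequality and (16), this has probability at least
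$$\tfrac12N\tbinom mk(\pi/2)^k(1-N\pi)^m\ge\tfrac12N\Big(\frac k{2e^2V}\Big)^k.$$

If $k=1$, these probabilities are at least $c\theta$ and $c/t$ respectively, hence at least $c\delta$. If $k\ge2$, both are at least $\frac12m^{-Ck}$, with $C$ depending only on $r,s$. In that case $\ell>\Gamma\ge2$ and $k\le2\ell/\Gamma$, so $k\log m\le4\log(1/\delta)/\Gamma$. For large $\Gamma$ the probabilities are again at least $\delta/2$.

On these events at most half of all inputs, and at most half of the labelled inputs, are rare.

*Step 4: The common examples.* Condition on the indices, sites and labels of the rare examples. The others are independent draws from $\rho_0$. Put
$$\hat T=\frac1n\sum_i\Phi(x_i)\otimes\Phi(x_i),\qquad\hat g=\frac1n\sum_i\tilde y_i\Phi(x_i).$$
The operator $\hat T$ leaves $\mathbb R^N$ and $\operatorname{span}(e',e'')$ invariant. Write its block on $\mathbb R^N$ as $\tau\Sigma$, and the component of $\hat g$ in $\mathbb R^N$ as $\sqrt\tau\,v$. We claim that, with conditional probability at least $c$,
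$$\Sigma\ge\tfrac1{16}I,\qquad\langle v,\Sigma v\rangle\le(\Gamma+6)|v|^2,\qquad|v|\ge u/5.\tag{17}$$

With probability tending to one as $m_0\to\infty$, the cube receives at least $n/5$ inputs, including $m'\ge m/5$ labelled ones. Since $N\le u_0^2n$, Proposition 2 with $w=u_0\sqrt n$ shows that the cube's contribution to $\Sigma$ has spectrum in $[1/16,2]$, again with probability tending to one.

In Cases 0 and b this contribution is all of $\Sigma$. Given $m'$, the vector $mv$ is a sum of $m'$ independent uniform sign vectors. So $\mathbb E|mv|^2=m'N$ and $\mathbb E|mv|^4\le3(m'N)^2$. By Paley–Zygmund, $|v|^2\ge m'N/(2m^2)\ge u^2/20$ with probability at least $1/12$.

In Case v, $v=k\,e_j/(m\sqrt\pi)$ for some $j$, so $|v|=u$. The rare sites add a nonnegative diagonal matrix to $\Sigma$, whose $j$-th entry is at most $(k+4n\pi)/(n\pi)\le\Gamma+4$. This proves the claim.

Given all sites and labels, the $n$ inputs are distinct points with probability at least $1/2$. Then $\hat L$ is the normalized Gram matrix of the features plus $(\varepsilon/n)I$. By (9), at every point $x$ outside the sample,
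$$f_{\tilde{\mathbf z},\lambda}(x)=\langle\Phi(x),G_\lambda(\hat T+\varepsilon/n)\hat g\rangle.\tag{18}$$
Such points carry at least half the mass of each site. All our requirements hold together with probability at least $c\delta$.

*Step 5: Small parameters.* If $\lambda\le\lambda_0$, then (2) gives $\sigma G_\lambda(\sigma)\ge1/2$ for $\sigma\ge\tau/16$. Hence
$$\tau G_\lambda(\tau\Sigma+\varepsilon/n)\ge\tfrac12(\Sigma+I)^{-1}.$$
On the cube, (18) equals $\langle\omega,w\rangle$ with $w=\tau G_\lambda(\tau\Sigma+\varepsilon/n)v$. By Cauchy–Schwarz and (17),
$$|w||v|\ge\tfrac12\langle v,(\Sigma+I)^{-1}v\rangle\ge\frac{|v|^4}{2\langle v,(\Sigma+I)v\rangle}\ge c|v|^2.$$
Thus $|w|\ge cu$. By Paley–Zygmund, $|\langle\omega,w\rangle|\ge|w|/2$ on at least a fraction $3/16$ of the cube. Since $f_\rho=0$ there, $\operatorname{err}(\lambda)\ge cu$.

*Step 6: Large parameters.* If $\lambda\ge\lambda_0$, the absolute value of (18) at the signal site is at most
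$$bu\,A\mu'\,\langle e',(\hat T+\lambda_0)^{-1}e'\rangle.$$
In Cases 0 and v the inner product is at most $1/\lambda_0=1/(2A\mu')$. In Case b we have $\hat T\ge(k/n)\varphi\otimes\varphi$ with $\varphi=\alpha e'+\beta e''$. Splitting $e'$ into its components parallel and orthogonal to $\varphi$ bounds the inner product by
$$\frac n{k\alpha^2}+\frac{\beta^2}{\alpha^2\lambda_0}=\frac1{2A\mu'}.$$
In every case the prediction has absolute value at most $bu/2$, while $f_\rho=bu$. Therefore $\operatorname{err}(\lambda)\ge cu$. □

## 5. Proof of Theorem 3

The estimator does not depend on the order of the examples. We may therefore draw $n$ independent pairs $(x_i,y_i)$ and reveal the labels on an independent, uniformly chosen set $J$ of $m$ indices. Write $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf f=(f_\rho(x_i))_i$, and define
$$H_\lambda=\hat L(\hat L+\lambda)^{-1},\qquad\hat{\mathcal N}(\lambda)=\operatorname{Tr}H_\lambda,\qquad Z(\lambda)=\|H_\lambda^{1/2}(\tilde y-\mathbf f)\|_n,$$
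$$W(\lambda)^2=\int_\lambda^\infty\langle\mathbf f,(\hat L+\tau)^{-1}\mathbf f\rangle_n\,\tau^{-2r}\,d\tau.$$

The first proposition separates the empirical bias from the noise.

**Proposition 3.** *For $f=f_{\tilde{\mathbf z},\lambda}$,*
$$\|f-f_\rho\|_n+\sqrt\lambda\,\|f\|_{\mathcal H}\le C\big(\lambda^rW(\lambda)+Z(\lambda)\big).$$

*Proof.* Insert $\tilde y=\mathbf f+(\tilde y-\mathbf f)$ in (9). The spectral multipliers acting on $\tilde y-\mathbf f$ are $\sigma G_\lambda(\sigma)$ and $\sqrt{\lambda\sigma}\,G_\lambda(\sigma)$. Both are at most $A\sqrt{\sigma/(\sigma+\lambda)}$ in absolute value.

Those acting on $\mathbf f$ are $\sigma G_\lambda(\sigma)-1$ and $\sqrt{\lambda\sigma}\,G_\lambda(\sigma)$. Both are at most $C\lambda^r(\sigma\vee\lambda)^{-r}$ in absolute value. To conclude, note that
$$\int_\lambda^\infty\frac{\tau^{-2r}}{\sigma+\tau}\,d\tau\ge\frac12\int_{\sigma\vee\lambda}^\infty\tau^{-2r-1}d\tau=\frac{(\sigma\vee\lambda)^{-2r}}{4r}.\qquad\square$$

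Up to a constant, $W(0)$ is the source norm of $f_\rho$ for the empirical measure. The next proposition shows how much of the source condition survives sampling, and it produces the exponent $p_{\rm b}$. The proof uses the standard description of source conditions by real interpolation (see [14]).

**Proposition 4.** *We have $\mathbb E\,W(0)^{2/(1-2r)}\le C$. Moreover, for $\lambda\in(0,1]$ and $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$W(\lambda)^2\le C\Big(1+\frac\ell{n\lambda}\Big).$$

*Proof.* Let $f_\tau\in\mathcal H$ be the projection of $f_\rho$ onto the eigenspaces of $L_K$ with eigenvalue at least $\tau$. Integrating term by term in an eigenbasis gives
$$\int_0^\infty\|f_\tau-f_\rho\|_\rho^2\,\tau^{-2r-1}d\tau\le\frac{R^2}{2r},\qquad\int_0^\infty\|f_\tau\|_{\mathcal H}^2\,\tau^{-2r}d\tau\le\frac{R^2}{1-2r}.$$
In particular $U=\int_0^\infty\|f_\tau-f_\rho\|_n^2\,\tau^{-2r-1}d\tau$ has $\mathbb EU\le C$. In the identity
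$$\tau\langle\mathbf f,(\hat L+\tau)^{-1}\mathbf f\rangle_n=\min_{g\in\mathcal H}\big(\|g-f_\rho\|_n^2+\tau\|g\|_{\mathcal H}^2\big),$$
take $g=f_{a\tau}$ and integrate. This gives $W(0)^2\le a^{2r}U+Ca^{2r-1}$ for every $a>0$. Optimizing over $a$ yields $W(0)^2\le CU^{1-2r}$, which proves the first claim.

Taking $a=1$ gives $W(\lambda)^2\le C+n^{-1}\sum_i\xi(x_i)$, where
$$\xi(x)=\int_\lambda^\infty(f_\tau(x)-f_\rho(x))^2\,\tau^{-2r-1}d\tau.$$
Here $\mathbb E\xi\le C$. Also $0\le\xi\le C/\lambda$, because $|f_\tau|\le R\tau^{r-1/2}$ and $|f_\rho|\le1$. Bernstein's inequality gives the second claim. □

The next two proofs use the following consequence of the Donsker–Varadhan formula and Markov's inequality. Let $P_0$ be a probability measure on a parameter space, and let $F(\vartheta)$ be a jointly measurable random function with $\mathbb Ee^{F(\vartheta)}\le1$ for each $\vartheta$. Then, with probability at least $1-e^{-\ell}$, simultaneously for all probability measures $P$,
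$$\int F\,dP\le\mathrm{KL}(P\|P_0)+\ell.\tag{19}$$
Its use with Gaussian measures for least squares and quadratic forms follows [1, 11].

**Proposition 5.** *There is a function $\Xi\ge0$ of $\mathbf x$, with $\mathbb P[\Xi>\ell]\le Ce^{-\ell}$ for all $\ell>0$, such that for all $\lambda\in\Lambda_m$ and $f\in\mathcal H$,*
$$\|T_1f-f_\rho\|_\rho^2\le C\Big(\|f-f_\rho\|_n^2+\lambda\|f\|_{\mathcal H}^2+\frac{\lambda^{-s}+\Xi}n\Big),\qquad\hat{\mathcal N}(\lambda)\le C(\lambda^{-s}+\Xi).$$

*Proof.* Fix $\lambda$, and let $(\sigma_j,e_j)$ be a complete orthonormal eigensystem of $T$ in $\mathcal H$. Put
$$\xi(x)=1\wedge\frac1n\sum_j\frac{e_j(x)^2}{\sigma_j+\lambda}.$$
Then $\mathbb E\xi\le\mathcal N(\lambda)/n$ and $e^\xi\le1+2\xi$. So with probability at least $1-e^{-\ell}$,
$$\sum_i\xi(x_i)\le2\mathcal N(\lambda)+\ell.\tag{20}$$

Let $\Pi$ project onto the span of the $e_j$ with $\sigma_j\ge\lambda$ and the $K_{x_i}$ with $\xi(x_i)=1$. There are at most $2\mathcal N(\lambda)$ such $e_j$. For the remaining inputs, $\|(I-\Pi)K_{x_i}\|_{\mathcal H}^2\le2n\lambda\,\xi(x_i)$. Hence
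$$\hat{\mathcal N}(\lambda)\le\operatorname{rank}\Pi+\lambda^{-1}\operatorname{Tr}[(I-\Pi)T_{\tilde{\mathbf x}}]\le2\mathcal N(\lambda)+2\sum_i\xi(x_i).\tag{21}$$

Let $\psi(a)=a^2\wedge1$, so that $\psi(a+b)\le2\psi(a)+2\psi(b)$. For a sequence $\vartheta$, put $\vartheta(x)=\sum_j\vartheta_je_j(x)$, interpreted as zero if the series diverges. Since $e^{-a}\le1-a/2$ on $[0,1]$, inequality (19) applies to
$$F(\vartheta)=\frac n2\int\psi(\vartheta-f_\rho)\,d\rho_X-\sum_i\psi\big(\vartheta(x_i)-f_\rho(x_i)\big).$$
Take
$$P_0=\bigotimes_jN\Big(0,\frac1{n\lambda}\Big),\qquad P=\bigotimes_jN\Big(\langle f,e_j\rangle_{\mathcal H},\frac1{n(\sigma_j+\lambda)}\Big).$$
The bound on $\mathcal N$ in (3) extends to arguments $\tau>1$, because $\mathcal N(\tau)\le1/\tau$. Therefore
$$2\,\mathrm{KL}(P\|P_0)-n\lambda\|f\|_{\mathcal H}^2\le\sum_j\log\Big(1+\frac{\sigma_j}\lambda\Big)=\int_\lambda^\infty\mathcal N(\tau)\frac{d\tau}\tau\le\frac{D^2}s\lambda^{-s}.$$
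For each $x$ the series converges $P$-almost surely, and $\int\psi(\vartheta(x)-f(x))\,dP\le\xi(x)$. Using the inequality for $\psi(a+b)$ on both terms of $F$, we obtain from (19), for all $f$,
$$\int\psi(f-f_\rho)\,d\rho_X\le8\|f-f_\rho\|_n^2+\frac1n\Big(8\sum_i\xi(x_i)+4\,\mathrm{KL}(P\|P_0)+4\ell+2\mathcal N(\lambda)\Big).$$
Also $(T_1f-f_\rho)^2\le4\psi(f-f_\rho)$. With (20) and (21), this proves both inequalities for the fixed $\lambda$, with $\ell$ in place of $\Xi$, outside an event of probability $2e^{-\ell}$.

Now replace $\ell$ by $\ell+\lambda^{-s}$ and take a union bound, using $\sum_{\lambda\in\Lambda_m}e^{-\lambda^{-s}}\le C$. Define $\Xi$ as the least nonnegative number for which all the stated inequalities hold. □

**Proposition 6.** *We have $\mathbb E[Z(\lambda)^2\mid\mathbf x]\le4\hat{\mathcal N}(\lambda)/m$. Suppose further that $u>0$ and*
$$1\le\ell\le mu^2,\qquad\frac\ell{\sqrt\lambda}\wedge\sqrt{\ell n}\le mu.\tag{22}$$
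*Then, given $\mathbf x$, with probability at least $1-e^{-\ell}$,*
$$Z(\lambda)\le C\Big(u+\frac{\hat{\mathcal N}(\lambda)}{mu}\Big).$$

*Proof.* Let $\pi=m/n$ and
$$\zeta_i=\pi(\tilde y_i-f_\rho(x_i))=(\mathbf 1_{i\in J}-\pi)y_i+\pi(y_i-f_\rho(x_i)).$$
The logarithmic moment generating function $\varphi$ of a centred Bernoulli variable with parameter $\pi$ satisfies $\varphi(a)\le\frac12a^2(1\wedge\pi e^{|a|})$. The indicators $\mathbf 1_{i\in J}$ are negatively associated [8]. In particular,
$$\mathbb E\prod_ie^{a_i\mathbf 1_{i\in J}}\le\prod_i\mathbb Ee^{a_i\mathbf 1_{i\in J}}$$
when the $a_i$ have a common sign. For arbitrary signs, Cauchy–Schwarz then gives
$$\log\mathbb E\exp\sum_ia_i(\mathbf 1_{i\in J}-\pi)\le\tfrac12\sum_i\varphi(2a_i).$$
Apply this given all the $y_i$, and then apply Hoeffding's lemma to the second part of $\zeta_i$. We get
$$\log\mathbb E\Big[\exp\sum_ia_i\zeta_i\ \Big|\ \mathbf x\Big]\le\sum_i\chi(a_i),\qquad\chi(a)=2a^2\big(1\wedge\pi e^{2|a|}\big).\tag{23}$$
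Expansion at zero shows that the conditional covariance of $\zeta$ is at most $4\pi I$. Since $Z(\lambda)^2=n\,\zeta^\top H_\lambda\zeta/m^2$, the first claim follows.

Let $h_i$ be the columns of $\sqrt n\,H_\lambda^{1/2}$. Then $mZ(\lambda)=|\sum_i\zeta_ih_i|$. From $H_\lambda\le I$ and $H_\lambda\le\hat L/\lambda$,
$$|h_i|^2\le n\wedge\lambda^{-1},\qquad\sum_i|h_i|^2=n\hat{\mathcal N}(\lambda),\qquad\sum_i\langle h_i,w\rangle^2\le n\quad(|w|\le1).$$
By (23), inequality (19) applies to $F(\vartheta)=\sum_i\big(\zeta_i\langle h_i,\vartheta\rangle-\chi(\langle h_i,\vartheta\rangle)\big)$. Take $P_0=N(0,\sigma^2I)$ and $P=N(\tau w,\sigma^2I)$, with $|w|\le1$, $\tau=\ell/(mu)$ and $\sigma^2=\ell/(mu)^2$. Then $\mathrm{KL}(P\|P_0)\le\ell/2$. Since $\chi(a+b)\le\chi(2a)+\chi(2b)$,
$$\frac\ell uZ(\lambda)\le\sup_{|w|\le1}\sum_i\chi(2\tau\langle h_i,w\rangle)+\sum_i\mathbb E_g\,\chi(2\sigma|h_i|g)+\frac{3\ell}2,$$
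where $g$ is standard normal.

By (22), $\sigma|h_i|\le1$. So the second sum is at most $C\pi\sigma^2n\hat{\mathcal N}(\lambda)=C\ell\hat{\mathcal N}(\lambda)/(mu^2)$. If $\sqrt{\ell n}\le mu$, the first sum is at most $8\tau^2n\le8\ell$. Otherwise (22) gives $\tau|h_i|\le1$, and the first sum is at most $C\pi\tau^2n=C\ell^2/(mu^2)\le C\ell$. □

**Proof of Theorem 3.** Put $\ell=\log(e/\delta)$ and $u=E(\delta,\ell)$. We may assume $u\le1$, and we use the notation (7). Since $u\ge E_{\rm b}$, at least one of the following holds:
$$\text{(b1)}\quad\theta\le\delta,\qquad\qquad\text{(b2)}\quad n\mu\ge\ell.$$
Since $u\ge E_{\rm v}$, at least one of the following holds:
$$\text{(v1)}\quad t\ge1/\delta,\qquad\qquad\text{(v2)}\quad\frac\ell{\sqrt\mu}\wedge\sqrt{\ell n}\le mu.$$
By (8), each of (v1) and (v2) implies $\ell\le V$.

*Step 1: A parameter depending on the inputs.* Let $\Omega=1$ if (b2) holds, and $\Omega=(1\vee W(0))^{s/r}$ otherwise. Put $\gamma=p_{\rm b}/p_{\rm v}$. Then $\theta=t^{-\gamma}$, and Proposition 4 gives $\mathbb E\Omega^\gamma\le C$.

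The number $\lambda_1=\mu(\Omega\wedge t)^{-1/s}$ lies in $[m^{-1/s},1]$. Let $\lambda$ be the smallest element of $\Lambda_m$ that is at least $\lambda_1$. It is a function of $\mathbf x$. By (6) and (7),
$$\lambda\le Q\lambda_1,\qquad\lambda^{-s}\le V\big(1\wedge(\Omega/t)\big).\tag{24}$$
Outside an event of probability $C\delta$ we also have $\Xi\le\ell\le V$.

*Step 2: Estimate of $W$.* Under (b2), $\mu\le\lambda\le Q\mu$. Proposition 4 gives $\lambda^rW(\lambda)\le Q^ruW(\mu)\le Cu$ outside an event of probability $\delta$.

Otherwise (b1) holds, and $\mathbb P[\Omega>t]\le Ct^{-\gamma}\le C\delta$. When $\Omega\le t$,
$$\lambda^rW(\lambda)\le Q^ru\,\Omega^{-r/s}W(0)\le Q^ru.$$

*Step 3: Estimate of $Z$.* Suppose that (v2) holds. If (b2) also holds, then $\lambda\ge\mu$, which gives (22). If (b2) fails, then $\sqrt{\ell n}<\ell/\sqrt\mu$, so (v2) says $\sqrt{\ell n}\le mu$, which again gives (22). Apply Proposition 6 given $\mathbf x$. On the event $\Xi\le V$ we have $\hat{\mathcal N}(\lambda)\le CV$. Hence $Z(\lambda)\le Cu$ outside an event of probability $C\delta$.

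Suppose instead that (v1) holds. By Chebyshev's inequality, Propositions 5 and 6, and (24),
$$\mathbb P[Z(\lambda)>u]\le\frac{4\,\mathbb E\hat{\mathcal N}(\lambda)}V\le C\,\mathbb E\big[1\wedge(\Omega/t)\big]+\frac CV.$$
Here $1/V\le1/t\le\delta$. Under (b2) the last expectation equals $1/t$. Otherwise it is at most
$$\mathbb E(\Omega/t)^{1\wedge\gamma}\le C(t^{-1}\vee\theta)\le C\delta.$$

*Step 4: Validation.* By Steps 1–3 and Propositions 3 and 5, $\min_{\lambda\in\Lambda_m}\operatorname{err}(\lambda)\le Cu$ with probability at least $1-C\delta$. Inequality (56) of [3] states that, for every training set, with probability at least $1-\delta$ over the validation set,
$$\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho^2\le2\min_{\lambda\in\Lambda_m}\operatorname{err}(\lambda)^2+\frac{80}{m^{\rm v}}\log\frac{2|\Lambda_m|}\delta.$$
If $m^{\rm v}\ge m$, the last term is at most $C(\ell+\log m)/m\le Cu^2$, because $\ell\le V$ and $u\ge\epsilon_m$. Finally, replacing $\delta$ by $\delta/C$ changes the bounds by at most a constant factor. □
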